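# A short proof of strong convergence for the modified inertial-like subgradient extragradient rule with adaptive step sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we give a short, self-contained proof of the strong convergence theorem of Ceng and Yin for a hierarchical variational inequality in a real Hilbert space. The constraints are a pseudomonotone variational inequality, a general system of variational inequalities, and a common fixed-point problem for finitely many nonexpansive mappings and one asymptotically nonexpansive mapping. We examine the iteration only at the record indices of one real sequence, so no case distinction on the behaviour of the iterates is needed. We keep the original hypotheses on the operators and parameters, and we do not need the additional assumption $S^nx_n-S^{n+1}x_n\to0$.

*2020 Mathematics Subject Classification.* 47H09; 47H10; 47J20; 47J25.

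*Keywords.* Subgradient extragradient rule, hierarchical variational inequality, asymptotically nonexpansive mapping, cyclic control, record indices.

## 1. Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $P_C$ is the metric projection onto $C$. We write $\to$ for strong convergence, $\rightharpoonup$ for weak convergence, and $\mathrm{Fix}(T)$ for the set of fixed points of $T$. For $A:H\to H$, the variational inequality problem asks for a point of
$$\mathrm{VI}(C,A)=\{z\in C:\langle Az,y-z\rangle\ge0\ \ \forall y\in C\}.$$
Two standard methods for it are the extragradient method [12] and the subgradient extragradient method [8]. For $B_1,B_2:H\to H$ and $\mu_1,\mu_2>0$, the general system of variational inequalities studied in [6] is equivalent to the fixed-point problem for
$$G=P_C(I-\mu_1B_1)P_C(I-\mu_2B_2).\tag{1}$$

In 2024, building on Cai et al. [2] and Ceng et al. [5], Ceng and Yin [7] considered the set
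$$\Omega=\mathrm{Fix}(S)\cap\bigcap_{l=1}^N\mathrm{Fix}(S_l)\cap\mathrm{Fix}(G)\cap\mathrm{VI}(C,A),$$
where $S$ is asymptotically nonexpansive and $S_1,\dots,S_N$ are nonexpansive. Given a contraction $f$, a strongly monotone Lipschitzian operator $F$ and $\rho>0$, their hierarchical variational inequality (HVI) is
$$\text{find }x^*\in\Omega\text{ such that }\langle(\rho F-f)x^*,p-x^*\rangle\ge0\quad\forall p\in\Omega.\tag{2}$$
Their main theorem [7, Theorem 3.5] states that Algorithm 3.1 below converges strongly to the unique solution of (2), under hypotheses (H1)–(H5) of Section 3 and the further assumption
$$S^nx_n-S^{n+1}x_n\to0.\tag{3}$$

The proof in [7], the only one known to us, has two cases. If $\Gamma_n=\|x_n-x^*\|^2$ is eventually nonincreasing, the residuals are shown to vanish one after another and Xu's lemma [19] is applied. Otherwise the argument is repeated along the indices supplied by Maingé's lemma [14]. The lemma of Saejung and Yotkaew [16] is a common way to merge such cases. Both devices, however, control a single step at each selected index, while the algorithm takes $N$ steps to visit all the $S_l$. Indeed, the proof of [7, Lemma 3.4] uses $N$ consecutive steps, so for $N\ge2$ its use in the second case needs an argument that is not written out there.

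Blocks of consecutive residuals were used for the hybrid steepest-descent method by Cegielski and Zalas [4]; see also [10, Theorem 2.17] and [3, Section 6.2]. The criterion in [10] requires a block of small residuals to force a small distance to the constraint set. In the present setting, demiclosedness only locates weak cluster points.

Our proof rests on a different choice of indices. For $\xi>0$, the sequence $\Gamma_n+\xi\sum_{i<n}\beta_i$, where the $\beta_i$ are the viscosity parameters, tends to infinity and hence has infinitely many record values. Just before a record, $\Gamma_n$ can have dropped only slightly over any fixed number of steps, so all the residuals of a full cycle are small at once. After a record, $\Gamma_n$ stays below its value at that record until the next one. This observation replaces the lemmas of Xu and Maingé and the two cases, and it makes (3) unnecessary. Bounding a sequence by its values at selected indices is the idea of [14], and the added drift is in the spirit of Riesz's rising sun lemma [15].

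Section 2 contains the tools, with proofs. Section 3 proves the main theorem and the three companion theorems of [7]. Section 4 gives an example.

## 2. Preliminaries

A mapping $T:H\to H$ is called

(i) *asymptotically nonexpansive* if there are $\theta_m\ge0$ with $\theta_m\to0$ and $\|T^mx-T^my\|\le(1+\theta_m)\|x-y\|$ for $m\ge1$, and *nonexpansive* if one can take $\theta_m\equiv0$;

(ii) *pseudomonotone* if $\langle Tx,y-x\rangle\ge0$ implies $\langle Ty,y-x\rangle\ge0$;

(iii) *$\eta$-strongly monotone* ($\eta>0$) if $\langle Tx-Ty,x-y\rangle\ge\eta\|x-y\|^2$;

(iv) *$\nu$-inverse-strongly monotone* ($\nu>0$) if $\langle Tx-Ty,x-y\rangle\ge\nu\|Tx-Ty\|^2$.

Each condition is required for all $x,y\in H$.

We take for granted only Banach's contraction principle, the basic facts on weak convergence in $H$, and the following textbook relations. For a nonempty closed convex set $K$, the point $P_Kx\in K$ is characterized by
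$$\langle x-P_Kx,\,y-P_Kx\rangle\le0\quad\forall y\in K.\tag{4}$$
Moreover, for $x,y\in H$ and $t\in[0,1]$,
$$\|P_Kx-P_Ky\|^2\le\|x-y\|^2-\|(x-y)-(P_Kx-P_Ky)\|^2,\tag{5}$$
$$\|tx+(1-t)y\|^2=t\|x\|^2+(1-t)\|y\|^2-t(1-t)\|x-y\|^2.\tag{6}$$

The first three lemmas are known, and we include their short proofs.

**Lemma 2.1** (cf. [11, 13]). *Let $T:H\to H$ be asymptotically nonexpansive. Then $\mathrm{Fix}(T)$ is closed and convex. If $v_k\rightharpoonup z$ and $v_k-Tv_k\to0$, then $Tz=z$.*

*Proof.* Since $T$ is continuous, $\mathrm{Fix}(T)$ is closed, and $T^mz\to z$ implies $Tz=z$. If $z=tp+(1-t)q$ with $p,q\in\mathrm{Fix}(T)$ and $t\in[0,1]$, then (6), applied to $p-T^mz$ and $q-T^mz$, gives
$$\|z-T^mz\|^2\le\big((1+\theta_m)^2-1\big)\,t(1-t)\|p-q\|^2\to0.$$
This proves convexity. In the last assertion, $v_k-T^mv_k\to0$ for each fixed $m$, because $T$ is Lipschitzian. With $r=\limsup_k\|v_k-z\|^2$, weak convergence gives
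$$r+\|z-T^mz\|^2=\limsup_k\|v_k-T^mz\|^2=\limsup_k\|T^mv_k-T^mz\|^2\le(1+\theta_m)^2r.$$
Hence again $T^mz\to z$. □

**Lemma 2.2** (cf. [9, 18]). *Let $A:H\to H$ be continuous and pseudomonotone, and suppose that $\|Az\|\le\liminf_k\|Av_k\|$ whenever $C\ni v_k\rightharpoonup z$. Then $\mathrm{VI}(C,A)$ is closed and convex. If $C\ni v_k\rightharpoonup z$ and $\liminf_k\langle Av_k,y-v_k\rangle\ge0$ for all $y\in C$, then $z\in\mathrm{VI}(C,A)$.*

*Proof.* We have
$$\mathrm{VI}(C,A)=\{z\in C:\langle Ay,y-z\rangle\ge0\ \ \forall y\in C\}.$$
Indeed, "$\subset$" is pseudomonotonicity. For "$\supset$", replace $y$ by $z+t(y-z)$, divide by $t$ and let $t\downarrow0$. The set on the right is closed and convex.

In the last assertion $z\in C$, and we may assume $Az\ne0$. Then $\liminf_k\|Av_k\|>0$. For $y\in C$ and large $k$ put
$$h_k=\max\{0,\langle Av_k,v_k-y\rangle\}\,\frac{Av_k}{\|Av_k\|^2}.$$
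Then $h_k\to0$ and $\langle Av_k,y+h_k-v_k\rangle\ge0$. Hence $\langle A(y+h_k),y+h_k-v_k\rangle\ge0$, and in the limit $\langle Ay,y-z\rangle\ge0$. □

The next lemma is an instance of the fact that compositions of averaged mappings are averaged.

**Lemma 2.3** (cf. [1, Chapter 4]). *Let $B_i$ be $\nu_i$-inverse-strongly monotone and $0<\mu_i<2\nu_i$ for $i=1,2$. Then there is $c_G>0$ such that the mapping (1) satisfies*
$$\|Gx-Gy\|^2\le\|x-y\|^2-c_G\|(x-y)-(Gx-Gy)\|^2\quad\forall x,y\in H.$$

*Proof.* Each of the four factors of $G$ satisfies this inequality with the constant $c_0=\min\{1,\,2\nu_1/\mu_1-1,\,2\nu_2/\mu_2-1\}$. For $P_C$ use (5), and for $I-\mu_iB_i$ expand the square. Apply the factors in turn to $x$ and $y$, and let $d_0=x-y,\ d_1,\dots,\ d_4=Gx-Gy$ be the successive differences. Then
$$\|d_0\|^2-\|d_4\|^2\ge c_0\sum_{i=1}^4\|d_{i-1}-d_i\|^2\ge\frac{c_0}4\|d_0-d_4\|^2.\qquad\square$$

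The following lemma selects the indices at which we examine the algorithm.

**Lemma 2.4.** *Let $\Gamma_n\ge0$, $\beta_n>0$, $\sum_n\beta_n=\infty$ and $\xi>0$. Let $J$ be the set of all $n\ge1$ such that*
$$\Gamma_j-\Gamma_{n+1}\le\xi(\beta_j+\dots+\beta_n)\quad\text{for all }1\le j\le n.\tag{7}$$
*Then $J$ is infinite and $\limsup_{n\to\infty}\Gamma_n\le\limsup_{J\ni n\to\infty}\Gamma_{n+1}$.*

*Proof.* Put $b_n=\Gamma_n+\xi\sum_{i<n}\beta_i$, so that (7) says $b_{n+1}\ge\max\{b_1,\dots,b_n\}$. For each $k$ choose $m(k)\le k$ with $b_{m(k)}=\max\{b_1,\dots,b_k\}$. Since $b_k\to\infty$, we have $m(k)\to\infty$, and $m(k)-1\in J$ for large $k$. Finally, $b_k\le b_{m(k)}$ and $m(k)\le k$ give $\Gamma_k\le\Gamma_{m(k)}$. □

## 3. Main Results

We work under the standing hypotheses of [7].

**(H1)** $S:H\to H$ is asymptotically nonexpansive with sequence $\{\theta_n\}$. The mappings $S_1,\dots,S_N:H\to H$ are nonexpansive, and $S_{n+N}:=S_n$ for $n\ge1$.

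**(H2)** $B_i:H\to H$ is $\nu_i$-inverse-strongly monotone and $0<\mu_i<2\nu_i$ for $i=1,2$, and $G$ is given by (1).

**(H3)** $A:H\to H$ is $L$-Lipschitzian and pseudomonotone, $\|Az\|\le\liminf_k\|Av_k\|$ whenever $C\ni v_k\rightharpoonup z$, and $\Omega\ne\emptyset$.

**(H4)** $f:H\to H$ is a $\delta$-contraction, $F:H\to H$ is $\eta$-strongly monotone and $\kappa$-Lipschitzian, $0<\rho<2\eta/\kappa^2$, and $0\le\delta<\ell:=1-\sqrt{1-\rho(2\eta-\rho\kappa^2)}$.

**(H5)** The sequences $\{\beta_n\},\{\gamma_n\},\{\epsilon_n\},\{\lambda_n\}\subset(0,1)$ satisfy

- $\beta_n\to0$ and $\sum_n\beta_n=\infty$;
- $\epsilon_n/\beta_n\to0$ and $\theta_n/\beta_n\to0$;
- $0<\liminf_n\gamma_n\le\limsup_n\gamma_n<1$;
- $0<\inf_n\lambda_n\le\sup_n\lambda_n<1$.

**Algorithm 3.1** ([7]). *Take $\tau_1>0$, $\alpha>0$, $\mu\in(0,1)$ and $x_0,x_1\in H$. For $n\ge1$, choose $\alpha_n\in[0,\alpha]$ with $\alpha_n\|x_n-x_{n-1}\|\le\epsilon_n$, and compute*
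$$\begin{cases}
u_n=S_nx_n+\alpha_n(S_nx_n-S_nx_{n-1}),\\
q_n=Gu_n,\\
w_n=\beta_nf(x_n)+\gamma_nx_n+((1-\gamma_n)I-\beta_n\rho F)q_n,\\
y_n=P_C(w_n-\tau_nAw_n),\\
z_n=P_{C_n}(w_n-\tau_nAy_n),\\
x_{n+1}=(1-\lambda_n)w_n+\lambda_nS^nz_n,
\end{cases}$$
*where $C_n=\{x\in H:\langle w_n-\tau_nAw_n-y_n,x-y_n\rangle\le0\}$. With*
$$D_n=\|w_n-y_n\|^2+\|z_n-y_n\|^2,\qquad E_n=2\langle Aw_n-Ay_n,z_n-y_n\rangle,$$
*put $\tau_{n+1}=\min\{\mu D_n/E_n,\tau_n\}$ if $E_n>0$, and $\tau_{n+1}=\tau_n$ otherwise.*

We begin with the usual subgradient extragradient estimate; compare [8] and [7, Lemmas 3.2 and 3.3].

**Lemma 3.2.** *We have $\inf_n\tau_n>0$. For $p\in\Omega$ and all large $n$,*
$$\|z_n-p\|^2\le\|w_n-p\|^2-\tfrac{1-\mu}{2}D_n.\tag{8}$$

*Proof.* Since $E_n\le LD_n$, we have $\tau_n\ge\tau_{n+1}\ge\min\{\tau_n,\mu/L\}$. Thus $\tau_n$ decreases to a positive limit, and $\tau_n/\tau_{n+1}\to1$. By (4), $p\in C\subset C_n$. From (4) for $P_{C_n}$, from $z_n\in C_n$, and from pseudomonotonicity, respectively,
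$$\langle w_n-\tau_nAy_n-z_n,z_n-p\rangle\ge0,\qquad\langle w_n-\tau_nAw_n-y_n,y_n-z_n\rangle\ge0,\qquad\tau_n\langle Ay_n,y_n-p\rangle\ge0.$$
Twice the sum of these inequalities reads
$$\begin{aligned}0&\le2\langle w_n-z_n,z_n-p\rangle+2\langle w_n-y_n,y_n-z_n\rangle+\tau_nE_n\\&=\|w_n-p\|^2-\|z_n-p\|^2-D_n+\tau_nE_n.\end{aligned}$$
Finally, $\tau_nE_n\le\mu\frac{\tau_n}{\tau_{n+1}}D_n\le\frac{1+\mu}2D_n$ for large $n$. □

To handle all the residuals together, we collect the points of the $n$th iteration in the set
$$X_n=\{x_n,\ S_nx_n,\ u_n,\ q_n,\ w_n,\ y_n,\ z_n,\ S^nz_n,\ x_{n+1}\}.$$

**Lemma 3.3.** *Let $J$ be an infinite set of indices along which $\sum_{j=n-N}^n\operatorname{diam}X_j\to0$. If a subsequence of $\{w_n\}_{n\in J}$ converges weakly to $z$, then $z\in\Omega$.*

*Proof.* All limits are taken along that subsequence. Since $X_j$ and $X_{j+1}$ share the point $x_{j+1}$, the diameter of $Y_n=X_{n-N}\cup\dots\cup X_n$ tends to $0$.

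Let $T$ be any of $S_1,\dots,S_N,\ G,\ S^{n-1},\ S^n$. Then $T$ is Lipschitzian with constant $M=1+\sup_m\theta_m$, and $Y_n$ contains a pair $v,Tv$: take for $v$ a suitable $x_j$, or $u_n$, $z_{n-1}$, $z_n$, respectively. Therefore
$$\|w_n-Tw_n\|\le\|w_n-Tv\|+M\|v-w_n\|\le(1+M)\operatorname{diam}Y_n\to0.$$
As in Schu [17], two consecutive powers control $S$ itself:
$$\|w_n-Sw_n\|\le\|w_n-S^nw_n\|+M\|S^{n-1}w_n-w_n\|\to0.$$
By Lemma 2.1, $z$ is fixed by $S,S_1,\dots,S_N$ and $G$.

Next, $w_n-y_n\to0$, so $y_n\rightharpoonup z$. For $y\in C$, (4) gives $\tau_n\langle Aw_n,y-y_n\rangle\ge\langle w_n-y_n,y-y_n\rangle$. Hence
$$\langle Ay_n,y-y_n\rangle\ge-(L+\tau_n^{-1})\|w_n-y_n\|\,\|y-y_n\|\to0,$$
and Lemma 2.2 gives $z\in\mathrm{VI}(C,A)$. □

**Theorem 3.4.** *Under (H1)–(H5), the HVI (2) has a unique solution $x^*$, and every sequence $\{x_n\}$ generated by Algorithm 3.1 converges strongly to $x^*$.*

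*Proof.* Put $V=I-\rho F$ and $\sigma=\ell-\delta\in(0,1]$. Expanding $\|Vx-Vy\|^2$ shows that $V$ is $(1-\ell)$-Lipschitzian. By Lemmas 2.1–2.3, $\Omega$ is closed and convex. Thus $P_\Omega(V+f)$ is a $(1-\sigma)$-contraction, and by (4) its unique fixed point $x^*$ is the unique solution of (2). Write
$$g=(f-\rho F)x^*,\qquad\Gamma_n=\|x_n-x^*\|^2.$$
From now on $n$ is so large that (8) holds, $\beta_n+\gamma_n\le1$, $\epsilon_n\le\beta_n$ and $\theta_n\le\sigma\beta_n/2$.

**Step 1.** We prove that the iterates are bounded and that
$$\Gamma_{n+1}\le(1-\sigma\beta_n)\Gamma_n+2\beta_n\langle g,w_n-x^*\rangle+o(\beta_n).\tag{9}$$

Since $\|u_n-S_nx_n\|\le\epsilon_n$, we have
$$\|q_n-x^*\|\le\|u_n-x^*\|\le\|x_n-x^*\|+\epsilon_n.\tag{10}$$
Taking norms in the identity
$$w_n-x^*-\beta_ng=\gamma_n(x_n-x^*)+(1-\gamma_n-\beta_n)(q_n-x^*)+\beta_n(f(x_n)-f(x^*))+\beta_n(Vq_n-Vx^*),$$
we obtain
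$$\|w_n-x^*-\beta_ng\|\le(1-\sigma\beta_n)\|x_n-x^*\|+\epsilon_n.\tag{11}$$
By (8) and the definition of $x_{n+1}$,
$$\|x_{n+1}-x^*\|\le(1+\theta_n)\|w_n-x^*\|.\tag{12}$$
Consequently,
$$\|x_{n+1}-x^*\|\le\Big(1-\frac{\sigma\beta_n}2\Big)\|x_n-x^*\|+2\beta_n(1+\|g\|)\le\max\Big\{\|x_n-x^*\|,\frac{4(1+\|g\|)}\sigma\Big\}.$$
So $\{x_n\}$ is bounded, and by (10), (11) and (8) so are $\{u_n\},\{q_n\},\{w_n\},\{z_n\}$. Since $\epsilon_n$ and $\theta_n$ are $o(\beta_n)$, (9) follows from (11), (12) and
$$\|w_n-x^*\|^2\le\|w_n-x^*-\beta_ng\|^2+2\beta_n\langle g,w_n-x^*\rangle.$$

**Step 2.** We prove that, for some $c>0$,
$$c\,(\operatorname{diam}X_n)^2\le\Gamma_n-\Gamma_{n+1}+o(1).\tag{13}$$

Let $t_n=\gamma_nx_n+(1-\gamma_n)q_n$. Then $w_n-t_n=\beta_n(f(x_n)-\rho Fq_n)\to0$. Applying (6) to $t_n-x^*$, and then Lemma 2.3 and (10), we get
$$\|w_n-x^*\|^2\le\Gamma_n-(1-\gamma_n)c_G\|u_n-q_n\|^2-\gamma_n(1-\gamma_n)\|x_n-q_n\|^2+o(1).\tag{14}$$
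Applying (6) to $x_{n+1}-x^*$, and then $\|S^nz_n-x^*\|^2\le\|z_n-x^*\|^2+o(1)$ and (8), we get
$$\Gamma_{n+1}\le\|w_n-x^*\|^2-\lambda_n\tfrac{1-\mu}2D_n-\lambda_n(1-\lambda_n)\|w_n-S^nz_n\|^2+o(1).\tag{15}$$
By (H5), the coefficients of the subtracted terms are eventually at least some $c_1>0$. Let $e_n$ be the total length of the five segments
$$[u_n,q_n],\quad[q_n,x_n],\quad[w_n,y_n],\quad[y_n,z_n],\quad[w_n,S^nz_n].$$
Adding (14) and (15) and using the Cauchy–Schwarz inequality gives $\frac{c_1}5e_n^2\le\Gamma_n-\Gamma_{n+1}+o(1)$.

Now $t_n\in[q_n,x_n]$ and $x_{n+1}\in[w_n,S^nz_n]$. So the five segments, together with the segments $[S_nx_n,u_n]$ and $[t_n,w_n]$ of length $o(1)$, form a connected set containing $X_n$. Hence $\operatorname{diam}X_n\le e_n+o(1)$, and (13) follows with $c=c_1/10$.

**Step 3.** We prove that $\Gamma_n\to0$.

Fix $\xi>0$ and take $J$ from Lemma 2.4. Sum (13) over the indices $n-N,\dots,n$ and use (7). As $n\to\infty$ in $J$,
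$$c\sum_{j=n-N}^n(\operatorname{diam}X_j)^2\le\Gamma_{n-N}-\Gamma_{n+1}+o(1)\le\xi\sum_{j=n-N}^n\beta_j+o(1)\to0.$$
By Lemma 3.3, every weak cluster point of the bounded sequence $\{w_n\}_{n\in J}$ lies in $\Omega$. Thus (2) yields
$$\limsup_{J\ni n\to\infty}\langle g,w_n-x^*\rangle\le0.$$
For $n\in J$, (7) also gives $\Gamma_n-\Gamma_{n+1}\le\xi\beta_n$. Inserting this in (9) and dividing by $\beta_n$, we find
$$\sigma\Gamma_n\le\xi+2\langle g,w_n-x^*\rangle+o(1)\qquad(n\in J).$$
Since $\Gamma_{n+1}\le\Gamma_n+o(1)$ by (13), Lemma 2.4 gives
$$\limsup_{n\to\infty}\Gamma_n\le\limsup_{J\ni n\to\infty}\Gamma_{n+1}\le\limsup_{J\ni n\to\infty}\Gamma_n\le\frac\xi\sigma.$$
As $\xi>0$ was arbitrary, $x_n\to x^*$. □

Theorem 3.4 contains [7, Theorem 3.5]. It also shows that (3) holds automatically under (H1)–(H5), since $x_n\to x^*\in\mathrm{Fix}(S)$ forces both $S^nx_n\to x^*$ and $S^{n+1}x_n\to x^*$.

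The same proof gives [7, Theorems 3.6, 3.8 and 3.9], again without (3).

**Theorem 3.5.** *Under (H1)–(H5), the conclusion of Theorem 3.4 remains true if Algorithm 3.1 is changed in one or both of the following ways:*

*(a) $S$ is nonexpansive and $S^nz_n$ is replaced by $Sz_n$;*

*(b) $q_n=Gx_n$ and $w_n=\beta_nf(x_n)+\gamma_nu_n+((1-\gamma_n)I-\beta_n\rho F)q_n$.*

*Proof.* For (a), write $Sz_n$ for $S^nz_n$ throughout. In Lemma 3.3, use $T=S$ with $v=z_n$ in place of the two powers of $S$.

For (b), the identity in Step 1 has $\gamma_n(u_n-x^*)$ in place of $\gamma_n(x_n-x^*)$. Both $\|u_n-x^*\|$ and $\|q_n-x^*\|$ are still at most $\|x_n-x^*\|+\epsilon_n$, so (11) holds. In Step 2 take $t_n=\gamma_nu_n+(1-\gamma_n)q_n\in[u_n,q_n]$. Then (14) holds with $\|u_n-q_n\|$ and $\|x_n-q_n\|$ interchanged, and (13) follows as before. In Lemma 3.3, use $v=x_n$ for $T=G$. Step 3 is unchanged. □

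## 4. Examples

We close with an example in which (3) cannot be read off from the mapping $S$. Let $H=\mathbf R^3$, $C=[-1,1]^3$, $N=2$, and
$$S(a,b,c)=(b,a,c),\qquad S_1(a,b,c)=(a,c,b),\qquad S_2(a,b,c)=(\min\{a,\tfrac12\},b,c).$$
These mappings are nonexpansive, so we take $\theta_n=0$. Let $\Delta=\{(t,t,t):t\in\mathbf R\}$, $A=B_1=B_2=I-P_\Delta$ and $\mu_1=\mu_2=1$. The orthogonal projection $I-P_\Delta$ is $1$-inverse-strongly monotone and vanishes on $\Delta$. Since $\mathrm{Fix}(S)\cap\mathrm{Fix}(S_1)=\Delta$, we obtain
$$\Omega=\{(t,t,t):-1\le t\le\tfrac12\}.$$

Choose $F=I$, $\rho=1$, $f\equiv(1,1,1)$, $\beta_n=1/(n+1)$, $\epsilon_n=\beta_n^2$ and $\gamma_n=\lambda_n=\frac12$. Then (H1)–(H5) hold, and Theorem 3.4 gives
$$x_n\to P_\Omega(1,1,1)=(\tfrac12,\tfrac12,\tfrac12)$$
for all starting points. Here $S$ is an isometry, so $\|S^nx_n-S^{n+1}x_n\|=\|x_n-Sx_n\|$. Assuming (3) would therefore mean assuming $x_n-Sx_n\to0$, which is part of what has to be proved.
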